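# Minimum Variance in Biased Estimation: How Far the Uniform Cramér–Rao Bound Can Be Raised

Claude

*Autonomous unpublished manuscript*

***Abstract*—The uniform Cramér–Rao lower bound (UCRLB) limits the total variance, at one parameter value, of estimators whose bias gradient has bounded Frobenius norm. We determine how far it can be raised when a single estimator must serve a bounded region and its variance is averaged over that region. We consider regular iid models with $m\ge2$ real parameters and prescribed Fisher eigenvalues. The UCRLB is an explicit function of harmonic means. If the bias constraint holds at every point, the least favorable asymptotic variance is the same function of arithmetic means, and scalar shrinkage achieves it. If the constraint holds in mean square, the answer is unchanged for $m\ge3$ and is given by geometric means for $m=2$.**

**Under the pointwise constraint, we also find the exact worst-case ratio of achievable variance to the UCRLB for Fisher condition number at most $\kappa$. For even $m$, its supremum over bias levels is $(\kappa+1)^2/(4\kappa)$. For $m=2$, the normal distribution with unknown, unrestricted mean and unknown variance is asymptotically extremal. All lower bounds hold at every sample size.**

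***Index Terms*—Bias gradient norm, biased estimation, Cramér–Rao lower bound, effective conductivity, shrunken estimator, Tikhonov regularization.**

## I. Introduction

Regularized estimators accept bias in exchange for lower variance. Hero, Fessler and Usman [2] quantified this exchange for scalar estimands by minimizing the biased Cramér–Rao lower bound (CRLB) over all bias gradients of bounded norm. Eldar [1] extended the resulting UCRLB to vector parameters. She showed that in the linear Gaussian model, Tikhonov regularization is optimal under a Frobenius norm constraint, and a scalar multiple of least squares (the shrunken estimator) is optimal under a spectral norm constraint. She also gave conditions under which penalized maximum likelihood (PML) reaches the bounds asymptotically.

In a regular model, the UCRLB is asymptotically tight at any one preassigned parameter value. The optimal bias gradient, however, depends on that value, and the matrices that are optimal at different values need not form the derivative of any function. An estimator that must work throughout a region can therefore be forced to exceed the bound. We ask by how much.

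Suppose the inverse Fisher information of one measurement has eigenvalues $s=(s_1,\dots,s_m)$ throughout the region, and let $\gamma$ bound the squared Frobenius norm of the bias gradient. For $\mathsf M$ equal to the harmonic, geometric or arithmetic mean ($\mathsf H$, $\mathsf G$, $\mathsf A$), define

$$B_{\mathsf M}(s,\gamma)=\sup_{\alpha>0}\left\{\alpha(m-\gamma)-\frac{m\alpha^2}{\mathsf M(s_1+\alpha,\dots,s_m+\alpha)}\right\}.\tag{1}$$

With $N$ measurements, the UCRLB equals $B_{\mathsf H}/N$ at every point. Our main result is that the optimal asymptotic average variance, maximized over regular models with these eigenvalues, is $1/N$ times the following quantity.

| Bias constraint | $m=2$ | $m\ge3$ |
|---|---|---|
| In mean square over the region | $B_{\mathsf G}$ | $B_{\mathsf A}$ |
| At every point of the region | $B_{\mathsf A}$ | $B_{\mathsf A}$ |

For example, $s=(100,1)$ and $\gamma=1$ give $B_{\mathsf H}\approx0.66$, $B_{\mathsf G}\approx4.52$ and $B_{\mathsf A}\approx8.66$. Scalar shrinkage has asymptotic variance $B_{\mathsf A}/N$. In three of the four cases, therefore, the whole advantage that the UCRLB predicts over scalar shrinkage can be unavailable, both to PML and to any other method.

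Several earlier bounds use more than one parameter value. Eldar [3] optimizes a linear bias over a parameter set. Young and Westerberg [4] and Ben-Haim and Eldar [5] optimize an entire bias function to bound the Bayesian mean squared error, and we adopt their variational viewpoint. Auxiliary vector fields, which we also use, appear in the Bayesian bounds of [6], [7]. Derumigny and Schmidt-Hieber [8] constrain the size of the bias. These works do not determine the worst-case gap in the UCRLB, and we know of no earlier result that does.

Our mean-square proofs borrow from the theory of conducting polycrystals. Schulgasser [9] used lamination to attain the arithmetic mean of the principal conductivities in three dimensions; see also [10]. The planar geometric mean comes from the duality of Keller [11] and Dykhne [12]. Milton [13] surveys these methods, and pointwise constraints in polycrystals are studied in [14]. Our contribution is the connection to the bias–variance tradeoff and the sharp statistical results. We prove the versions of these tools that we need.

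Section II formulates the problem. Sections III and IV establish the table and the worst-case ratio. Section V gives an exact finite-sample result for a Gaussian model on $\mathbb R^m$. Section VI shows that for $m\ge3$ large gaps occur on arbitrarily small regions, with a fixed smooth field of eigenspaces. Section VII treats the normal distribution.

Throughout, $\|\cdot\|$ is the Euclidean or unweighted Frobenius norm, $\partial u$ is the Jacobian of $u$, and $e_i$ are the coordinate vectors. The set $\Omega\subset\mathbb R^m$ is nonempty, bounded and open, and $\langle\cdot\rangle$ is the Lebesgue average over it. We assume $m\ge2$ and $0<\gamma<m$, and write

$$c=1-\sqrt{\gamma/m},\qquad \Lambda=\operatorname{diag}(s),\qquad \bar s=\frac1m\sum_i s_i .$$

## II. The UCRLB over a Region

We observe $N$ iid measurements with density $p(y;x)$. Let $J(x)\succ0$ be the Fisher information of one measurement, let $\Sigma=J^{-1}$, and let $\psi_N$ be the score of the whole sample. A model has *spectrum $s$* if $\Sigma(x)$ has eigenvalues $s$ for all $x\in\Omega$.

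As in [1], we consider estimators $\hat x$ to which the biased CRLB applies. Precisely, the variance is finite, the mean $u(x)=E\hat x$ is $C^1$, and $F:=\partial u=E(\hat x\psi_N^T)$. The bias gradient is $D=F-I$, and the total variance $C(x)=E\|\hat x-u(x)\|^2$ satisfies

$$NC\ge \operatorname{Tr}(F\Sigma F^T).\tag{2}$$

### A. Bias Constraints

The *pointwise* constraint is $\|D(x)\|^2\le\gamma$ for all $x\in\Omega$. The *mean-square* constraint is $\langle\|D\|^2\rangle\le\gamma$. Let $V_N^{\rm pt}(\gamma)\ge V_N^{\rm ms}(\gamma)$ be the corresponding infima of $N\langle C\rangle$. Since $|\operatorname{Tr}D|\le\sqrt m\,\|D\|$, the two constraints imply, respectively,

$$\operatorname{Tr}F\ge mc\quad\text{on }\Omega,\qquad\qquad\langle\operatorname{Tr}F\rangle\ge mc.\tag{3}$$

For $\alpha\ge0$ put $K=\Sigma+\alpha I$. Then

$$\operatorname{Tr}(F\Sigma F^T)+\alpha\|F-I\|^2=\operatorname{Tr}(FKF^T)-2\alpha\operatorname{Tr}F+m\alpha.\tag{4}$$

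The minimum of (4) over all matrices $F$ is $m\alpha-\alpha^2\operatorname{Tr}K^{-1}$. Lagrange duality gives

$$\min_{\|F-I\|^2\le\gamma}\operatorname{Tr}(F\Sigma F^T)=B_{\mathsf H}(s,\gamma),\tag{5}$$

so $B_{\mathsf H}/N$ is the UCRLB of [1, Theorem 1] with identity weighting. When $\Sigma=\bar sI$, the minimizer in (5) is $F=cI$. Hence

$$B_{\mathsf A}(s,\gamma)=c^2\sum_i s_i.\tag{6}$$

The supremum in (1) is attained at some $\alpha>0$. Thus $B_{\mathsf H}<B_{\mathsf G}<B_{\mathsf A}$ unless all $s_i$ are equal.

### B. Regular Models

We call a model *regular* on $\Omega$ if the following conditions hold.

1. $J$ is continuous and positive definite on $\overline\Omega$.
2. The score $\psi_1$ has mean zero and a fourth moment bounded on $\Omega$.
3. Every bounded estimator belongs to the class described above.
4. There are estimators $\tilde x_N$ with

$$\sup_{x\in\Omega}E\big\|\sqrt N(\tilde x_N-x)-N^{-1/2}\Sigma\psi_N\big\|^2\to0.\tag{7}$$

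Condition (7) is the usual expansion of an efficient estimator, taken in mean square. The next two lemmas are routine and are proved in Appendix A.

*Lemma 1:* Every smooth positive definite matrix field on $\mathbb R^m$ is, on $\Omega$, the Fisher information of a regular model $y=f(x)+n$ with $f$ smooth and $n\sim\mathcal N(0,I)$.

*Lemma 2:* In a regular model, for each smooth $u:\mathbb R^m\to\mathbb R^m$ there are estimators with $F\to\partial u$ and $NC\to\operatorname{Tr}(\partial u\,\Sigma\,\partial u^T)$ uniformly on $\Omega$.

Take $u(x)=c'x$ with $c<c'<1$. The resulting shrunken estimators meet the pointwise constraint for large $N$. Letting $c'\downarrow c$ shows that every regular model with spectrum $s$ satisfies

$$\limsup_N V_N^{\rm ms}\le\limsup_N V_N^{\rm pt}\le B_{\mathsf A}.\tag{8}$$

### C. Test Fields

A *test field* on $\Omega$ is a smooth $m\times m$ matrix field $T$, compactly supported in $\Omega$, whose rows are divergence free. Integration by parts gives $\langle\operatorname{Tr}(FT^T)\rangle=0$ for every Jacobian $F$. In particular, $\langle\operatorname{Tr}T\rangle=0$.

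*Lemma 3:* In a model with spectrum $s$, let $T$ be a test field, let $\alpha>0$, and let $w\ge0$ be a bounded measurable function. Put $\Delta=wI+T-\Sigma$. For every $N$,

$$V_N^{\rm ms}\ge\alpha(m-\gamma)-\alpha^2\big\langle\operatorname{Tr}\big((I+T)K^{-1}(I+T)^T\big)\big\rangle,\tag{9}$$

$$V_N^{\rm pt}\ge B_{\mathsf A}-\langle\|\Delta\|^2\rangle/\min_i s_i.\tag{10}$$

If $w$ is constant, (10) also holds for $V_N^{\rm ms}$.

*Proof:* By (2), (4) and the mean-square constraint,

$$N\langle C\rangle\ge\alpha(m-\gamma)+\big\langle\operatorname{Tr}(FKF^T)-2\alpha\operatorname{Tr}(F(I+T)^T)\big\rangle.$$

Completing the square gives (9).

Next let $P=wI+T$. By the appropriate part of (3),

$$\langle\operatorname{Tr}(FP^T)\rangle=\langle w\operatorname{Tr}F\rangle\ge mc\langle w\rangle=c\langle\operatorname{Tr}P\rangle.$$

Also $\operatorname{Tr}(F\Sigma F^T)\ge2c\operatorname{Tr}(FP^T)-c^2\operatorname{Tr}(PJP^T)$. Therefore

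$$N\langle C\rangle\ge c^2\langle2\operatorname{Tr}P-\operatorname{Tr}(PJP^T)\rangle=c^2\langle\operatorname{Tr}\Sigma-\operatorname{Tr}(\Delta J\Delta^T)\rangle,$$

which implies (10). □

The choice $T=0$ in (9) recovers $V_N^{\rm ms}\ge B_{\mathsf H}$. Better choices come from the standard layering construction, proved in Appendix B.

*Lemma 4:* Let $U$ be bounded and open, and let $v$ be a unit vector. Let $L(t)$ be a bounded measurable periodic matrix function with mean zero and $L(t)v=0$. Then the $L^2(U)$ distance from $L(\omega v^Tx)$ to the set of test fields on $U$ tends to zero as $\omega\to\infty$.

## III. Sharp Bounds with a Mean-Square Bias Constraint

### A. Three or More Parameters

In view of (10), we seek a field $\Sigma$ with spectrum $s$ that is close to $\bar sI$ plus a test field. We follow the lamination idea of [9].

Call a symmetric matrix $M$ *reachable* if, for every bounded open $U$ and every $\varepsilon>0$, there are a test field $T$ on $U$ and a smooth map $Q:\mathbb R^m\to SO(m)$, equal to $I$ outside a compact subset of $U$, such that

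$$\|Q\Lambda Q^T-M-T\|_{L^2(U)}<\varepsilon.$$

Limits of reachable matrices are reachable. We show in three steps that $\bar sI$ is reachable.

*Step 1: Every symmetric $M$ with eigenvalues $s$ is reachable.* Write $M=e^Z\Lambda e^{-Z}$ with $Z$ skew-symmetric. Take $T=0$ and $Q=e^{\chi(x)Z}$, where $\chi\in C_c^\infty(U)$ equals one outside a subset of $U$ of small measure.

*Step 2: If $M_+$ and $M_-$ are reachable and $(M_+-M_-)v=0$ for a unit vector $v$, then their midpoint $M$ is reachable.* Let

$$L(t)=\tfrac12\operatorname{sgn}(\sin t)(M_+-M_-).$$

By Lemma 4, choose $\omega$ and a test field $T_0$ within $\varepsilon/3$ of $L(\omega v^Tx)$. The open sets $U_\pm=\{x\in U:\pm\sin(\omega v^Tx)>0\}$ are disjoint and cover $U$ up to a null set. On $U_\pm$, choose $Q_\pm,T_\pm$ for $M_\pm$ with error below $\varepsilon/3$. Put $Q=Q_+Q_-$ and $T=T_0+T_++T_-$. On $U_\pm$,

$$Q\Lambda Q^T-M-T=(Q_\pm\Lambda Q_\pm^T-M_\pm-T_\pm)+(L(\omega v^Tx)-T_0),$$

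so the total error is below $\varepsilon$.

*Step 3: Averaging eigenvalues.* Call $t\in\mathbb R^m$ *good* if every symmetric matrix with eigenvalues $t$ is reachable. Replacing two entries of a good vector, say $t_1,t_2$, by their average gives a good vector. Indeed, let $M$ have the new eigenvalues, with orthonormal eigenvectors $v_i$. The matrices

$$M_\pm=M\pm\tfrac12(t_1-t_2)(v_1v_1^T-v_2v_2^T)$$

have eigenvalues $t$, and their difference annihilates $v_3$. So Step 2 applies. This is the only place where $m\ge3$ is used.

Start from $s$, which is good by Step 1, and repeatedly average the largest and smallest entries. Each step preserves the sum and lowers the sum of squares by $(t_{\max}-t_{\min})^2/2$. All entries therefore converge to $\bar s$, and $\bar sI$ is reachable.

Now take $U=\Omega$ and $M=\bar sI$, and realize $\Sigma=Q\Lambda Q^T$ by Lemma 1. By (10) with $w=\bar s$, the lower bound on $V_N^{\rm ms}$ is as close to $B_{\mathsf A}$ as we wish, uniformly in $N$ and $\gamma$.

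### B. Two Parameters: Estimators for Every Model

For $m=2$ we can do better than (8) in every regular model with spectrum $s$, provided $s_1\ne s_2$. The argument uses the rotation underlying the duality of [11], [12].

Fix $\alpha\ge0$ and put $g=\sqrt{\det K}=\sqrt{(s_1+\alpha)(s_2+\alpha)}$. Let $R(t)$ be rotation through the angle $t$, and let $R=R(\pi/2)$. Then $R^TKR=g^2K^{-1}$.

Let $\mathcal G$ be the closure in $L^2(\Omega;\mathbb R^2)$ of the gradients of smooth functions on $\mathbb R^2$. Let $q_1\in\mathcal G$ minimize $\langle q^TKq-2e_1^Tq\rangle$. Then $h=Kq_1-e_1$ is orthogonal to $\mathcal G$. Testing against constant vectors and against $q_1$ gives

$$\langle Kq_1\rangle=e_1,\qquad a:=\langle q_1^TKq_1\rangle=\langle e_1^Tq_1\rangle>0.$$

Orthogonality also says that $h$, extended by zero, is divergence free on $\mathbb R^2$ in the sense of distributions. The mollifications of $Rh$ are then curl free on the plane, so they are gradients. Hence $Rh\in\mathcal G$, and the field $q_2=RKq_1=e_2+Rh$ satisfies

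$$q_2\in\mathcal G,\qquad\langle q_2\rangle=e_2,\qquad\langle q_2^TKq_2\rangle=g^2a.$$

Let $F$ have rows $\alpha q_1^T$ and $\alpha q_2^T/(g^2a)$. Then

$$\langle\operatorname{Tr}(FKF^T)-2\alpha\operatorname{Tr}F\rangle=-\alpha^2\Big(a+\frac1{g^2a}\Big)\le-\frac{2\alpha^2}{g}.$$

This $F$ is an $L^2$ limit of Jacobians of smooth maps. By (4), for every $\alpha\ge0$,

$$\inf_{u\text{ smooth}}\big\langle\operatorname{Tr}(\partial u\,\Sigma\,\partial u^T)+\alpha(\|\partial u-I\|^2-\gamma)\big\rangle\le\alpha(2-\gamma)-\frac{2\alpha^2}g\le B_{\mathsf G}.\tag{11}$$

Consider minimizing $\langle\operatorname{Tr}(\partial u\,\Sigma\,\partial u^T)\rangle$ over smooth $u$ subject to $\langle\|\partial u-I\|^2\rangle\le\gamma$. This problem is convex, and $u(x)=x$ is strictly feasible. By Lagrange duality and (11), its infimum is at most $B_{\mathsf G}$. Replacing a feasible $u$ by $(1-\eta)u+\eta x$, with $\eta>0$ small, makes the constraint strict at arbitrarily small cost. Lemma 2 then gives

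$$\limsup_N V_N^{\rm ms}\le B_{\mathsf G}.$$

### C. Two Parameters: Least Favorable Models

To match this value, let the eigenvectors turn at constant speed:

$$\Sigma(x)=R(\omega x_1)\Lambda R(\omega x_1)^T.\tag{12}$$

Fix $\alpha>0$ and regard $K$ as a function of $t=\omega x_1$. Its entry

$$K_{11}=(s_1+\alpha)\cos^2t+(s_2+\alpha)\sin^2t$$

has a reciprocal with mean $1/g$ over a period, and $K_{12}/K_{11}$ is odd in $t$. Define

$$P(t)=\begin{pmatrix}1&K_{12}/K_{11}\\0&g/K_{11}\end{pmatrix}.$$

Then $P-I$ has mean zero and annihilates $e_1$. The first row of $P$ is $(Ke_1)^T/K_{11}$, and $(K^{-1})_{22}=K_{11}/g^2$. It follows that $\operatorname{Tr}(PK^{-1}P^T)=2/K_{11}$.

By Lemma 4, there are test fields $T_\omega$ with $I+T_\omega-P(\omega x_1)\to0$ in $L^2(\Omega)$. With these fields, the right side of (9) tends to $\alpha(2-\gamma)-2\alpha^2/g$ as $\omega\to\infty$, uniformly in $\gamma$.

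The field (12) does not depend on $\alpha$. Moreover, $B_{\mathsf G}(s,\cdot)$ is a finite-valued supremum of affine functions on $[0,2]$, so it is continuous there. By compactness, finitely many values of $\alpha$ approximate it uniformly. A single large $\omega$ thus serves for all $\gamma$, and Lemma 1 supplies the model.

Together with (8), the three subsections prove the following.

**Theorem 1:** *Let $\Omega\subset\mathbb R^m$ be nonempty, bounded and open, and let $s\in(0,\infty)^m$. Put $B=B_{\mathsf G}$ if $m=2$ and $B=B_{\mathsf A}$ if $m\ge3$.*

*(a) In every regular model with spectrum $s$, and for every $0<\gamma<m$,*

$$\inf_N V_N^{\rm ms}(\gamma)\ge B_{\mathsf H}(s,\gamma),\qquad\limsup_{N\to\infty}V_N^{\rm ms}(\gamma)\le B(s,\gamma).$$

*(b) For every $\varepsilon>0$ there is a regular model $y=f(x)+n$, with white Gaussian noise and spectrum $s$, such that*

$$V_N^{\rm ms}(\gamma)\ge B(s,\gamma)-\varepsilon\qquad\text{for all }N\ge1\text{ and all }0<\gamma<m.$$

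The linear Gaussian model attains $B_{\mathsf H}$ [1, Section V], so both bounds in (a) are sharp.

## IV. Sharp Bounds with a Pointwise Bias Constraint

For $m\ge3$, Theorem 1(b) and (8) already settle the pointwise problem. For $m=2$, we use a nonconstant weight in (10). Put

$$(\Sigma_0,w)=\begin{cases}(\operatorname{diag}(s_1,s_2),\ s_1),&\sin\omega x_1\ge0,\\(\operatorname{diag}(s_2,s_1),\ s_2),&\sin\omega x_1<0.\end{cases}$$

Almost everywhere,

$$\Sigma_0-wI=\operatorname{sgn}(\sin\omega x_1)(s_2-s_1)e_2e_2^T.$$

By Lemma 4, this is arbitrarily close to a test field for large $\omega$.

Fix such an $\omega$, and let $\chi$ be a smooth function close in $L^2(\Omega)$ to the indicator of $\{\sin\omega x_1<0\}$. The smooth field $\Sigma=R(\pi\chi/2)\Lambda R(\pi\chi/2)^T$ has spectrum $s$ and is close to $\Sigma_0$. Thus $\langle\|\Delta\|^2\rangle$ in (10) can be made arbitrarily small. With Lemma 1, we obtain the next theorem.

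**Theorem 2:** *For every $m\ge2$, both parts of Theorem 1 hold with $V_N^{\rm pt}$ in place of $V_N^{\rm ms}$ and with*

$$B=B_{\mathsf A}=\big(1-\sqrt{\gamma/m}\big)^2\operatorname{Tr}J^{-1}.$$

This value is also the spectral norm bound of [1, Theorem 2], with identity weighting and level $\gamma/m$. In the worst case, nothing is gained by enlarging that spectral norm ball to the Frobenius ball containing it.

### A. Comparison with the UCRLB

We now allow the eigenvalues of $J$ to vary with $x$. Define

$$\Gamma_m(\kappa,\gamma)=\max_{s\in[1,\kappa]^m}\frac{B_{\mathsf A}(s,\gamma)}{B_{\mathsf H}(s,\gamma)}.\tag{13}$$

The ratio is invariant under scaling of $s$. Its numerator is linear in $s$, and its denominator is concave by (5). The maximum is therefore attained at a vertex of the cube.

**Corollary 1:** *The number $\Gamma_m(\kappa,\gamma)$ is the smallest $\Gamma$ with the following property. In every regular model whose Fisher information has condition number at most $\kappa$ throughout $\Omega$, some estimators meet the pointwise constraint for all large $N$ and satisfy*

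$$\limsup_{N\to\infty}\ \sup_{x\in\Omega}\frac{C(x)}{\mathrm{UCRLB}(x)}\le\Gamma.$$

*Moreover,*

$$\sup_{0<\gamma<m}\Gamma_m(\kappa,\gamma)=1+\frac{\lfloor m^2/4\rfloor}{m^2}\,\frac{(\kappa-1)^2}{\kappa}.\tag{14}$$

*Proof:* The inequality $(\operatorname{Tr}F)^2\le\operatorname{Tr}(F\Sigma F^T)\operatorname{Tr}J$ and (3) give

$$B_{\mathsf H}\ge m^2c^2/\operatorname{Tr}J.\tag{15}$$

In particular, $N$ times the UCRLB is bounded away from zero on $\Omega$. The estimators used for (8), with $c'$ decreasing slowly enough to $c$, have $NC\to c^2\operatorname{Tr}\Sigma$ uniformly. Thus $\Gamma_m$ has the stated property. Theorem 2, applied to a maximizer in (13), excludes any smaller constant.

By (15), $B_{\mathsf A}/B_{\mathsf H}\le\operatorname{Tr}\Sigma\operatorname{Tr}J/m^2$. Conversely, take $F=tJ$ and $\gamma=\|tJ-I\|^2$ with $t\downarrow0$. Then $c=t\operatorname{Tr}J/m+O(t^2)$ and $B_{\mathsf H}\le t^2\operatorname{Tr}J$, so this upper bound is approached.

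At a vertex with $k$ entries equal to $\kappa$,

$$\frac{\operatorname{Tr}\Sigma\operatorname{Tr}J}{m^2}=1+\frac{k(m-k)}{m^2}\frac{(\kappa-1)^2}{\kappa}.$$

Maximizing over $k$ gives (14). □

For even $m$, (14) is the Kantorovich constant $(\kappa+1)^2/(4\kappa)$. The ratio also grows linearly in $\kappa$ at each fixed $\gamma\in[1,m)$. Indeed, for $s=(\kappa,1,\dots,1)$, the choice $F=I-e_1e_1^T$ gives $B_{\mathsf H}\le m-1$, whereas $B_{\mathsf A}\ge c^2\kappa$.

## V. Exact Optimality of the Shrunken Estimator

On an unbounded parameter set, there are explicit models in which scalar shrinkage is exactly optimal for every $N$. We use the following lemma.

*Lemma 5:* Suppose that on the hyperplanes $x_1=t_j$, $1\le j\le m$,

$$\Sigma=\rho_j\operatorname{diag}(\sigma_{1j},\dots,\sigma_{mj}),$$

where $\rho_j,\sigma_{ij}$ are positive constants and all row and column sums of $(\sigma_{ij})$ equal $S$. If $\|D\|^2\le\gamma$ on a closed slab containing these hyperplanes, then the supremum of $NC/\operatorname{Tr}\Sigma$ over the hyperplanes is at least $c^2$.

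*Proof:* Call the supremum $\eta$. Let $f_{ij}$ be the average of $F_{ii}$ over $\{t_j\}\times[0,\ell]^{m-1}$. On the $j$th hyperplane, (2) gives

$$\eta S\ge\sum_i\sigma_{ij}F_{ii}^2\ge2c\sum_i\sigma_{ij}F_{ii}-c^2S.$$

Averaging and summing over $j$,

$$m\eta S\ge2c\sum_{i,j}\sigma_{ij}f_{ij}-mc^2S.\tag{16}$$

For $i\ge2$, $f_{ij}$ is an average of $(u_i|_{x_i=\ell}-u_i|_{x_i=0})/\ell$. Since $|\partial u_i/\partial x_1|=|D_{i1}|\le\sqrt\gamma$, we have

$$|f_{ij}-f_{i1}|\le2\sqrt\gamma\,|t_j-t_1|/\ell.$$

Also $\sum_if_{ij}\ge mc$ by (3), and $\sum_j(\sigma_{ij}-\sigma_{1j})=0$. Therefore

$$\sum_{i,j}\sigma_{ij}f_{ij}=\sum_j\sigma_{1j}\sum_if_{ij}+\sum_{i\ge2}\sum_j(\sigma_{ij}-\sigma_{1j})f_{ij}\ge mcS-O(1/\ell).$$

Substitute this into (16) and let $\ell\to\infty$. □

Choose a skew-symmetric $Z$ such that $e^Z$ is a cyclic permutation matrix, with one sign changed if necessary to make its determinant one. Let $\theta(t)=t-\sin(2\pi t)/(2\pi)$, and consider

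$$y=x+e^{\theta(\delta x_1)Z}n,\qquad n\sim\mathcal N(0,\Lambda),\quad x\in\mathbb R^m.\tag{17}$$

The noise covariance $\Xi(x_1)$ has eigenvalues $s$, and its derivative is uniformly $O(\delta)$. The Fisher information is

$$J=\Xi^{-1}+\tfrac12\operatorname{Tr}\big((\Xi^{-1}\Xi')^2\big)e_1e_1^T.$$

Thus $\Sigma\preceq\Xi$, and the UCRLB is at most $B_{\mathsf H}/N$ everywhere.

Let $\delta>0$. At $x_1=j/\delta$ we have $\Xi'=0$, and $\Sigma=\Xi$ is diagonal with the entries of $s$ shifted cyclically $j$ times. Lemma 5 gives $\sup_xC\ge B_{\mathsf A}/N$. The shrunken sample mean $c\bar y$ has $\|D\|^2=\gamma$ and $C=B_{\mathsf A}/N$ everywhere. This proves the following.

**Theorem 3:** *Consider (17) with $m\ge2$ and any $\delta>0$. For every $N\ge1$ and $0<\gamma<m$, the minimum of $\sup_xC(x)$ over estimators with $\|D\|^2\le\gamma$ on $\mathbb R^m$ is exactly $B_{\mathsf A}(s,\gamma)/N$. It is attained by $c\bar y$. The UCRLB is at most $B_{\mathsf H}(s,\gamma)/N$ at every point.*

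At $\delta=0$ the minimum is $B_{\mathsf H}/N$, attained by Tikhonov regularization [1]. Unless the $s_i$ are all equal, the minimax variance therefore jumps under an arbitrarily slow rotation of the noise covariance.

## VI. Ill-Conditioned Models on Small Regions

The preceding constructions use rapid rotation or a large region. For $m\ge3$, neither is needed to obtain a gap of order $\kappa$.

Let $X_1,\dots,X_k$ be fixed smooth orthonormal vector fields on $\mathbb R^m$, representing poorly observed directions. Put

$$\Pi=\sum_jX_jX_j^T,\qquad\Sigma=I+(\kappa-1)\Pi,\qquad\kappa\ge1.\tag{18}$$

For $\gamma\ge k$, the choice $F=I-\Pi$ shows that the UCRLB is at most $(m-k)/N$, whatever the value of $\kappa$. The true threshold for bounded variance is set by the Lie brackets $[X,Y]=XY-YX$, where vector fields act as directional derivatives. The mechanism is familiar from Poincaré inequalities under Hörmander's condition [15].

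**Theorem 4:** *Suppose that the $X_j$ and their iterated brackets span a space of constant dimension $r$ near $x_0$.*

*(a) For every bounded open $\Omega\ni x_0$ there is $\beta>0$, depending only on $\Omega$ and the $X_j$, such that every model satisfying (18) obeys*

$$V_N^{\rm pt}(\gamma)\ge\beta\kappa(\sqrt r-\sqrt\gamma)^2\qquad\text{for all }N\ge1,\ \kappa\ge1,\ 0<\gamma<r.$$

*(b) If $r<\gamma<m$, there is a neighborhood $\Omega$ of $x_0$, independent of $\kappa$, on which every regular model satisfying (18) has $\limsup_NV_N^{\rm pt}(\gamma)\le m$.*

*Proof:* See Appendix C. □

For instance, let $X_1=e_1$ and let $X_2$ be the normalization of $(0,1,\delta x_1,\dots,(\delta x_1)^{m-2})^T$, with $\delta\ne0$. Bracketing with $X_1$ differentiates in $x_1$, and the derivatives of $X_2$ of orders $0,\dots,m-2$ span $e_1^\perp$. So $k=2$ and $r=m$. For $2\le\gamma<m$, the UCRLB stays bounded as $\kappa\to\infty$, while the minimal average variance on any fixed region grows at least linearly in $\kappa$.

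## VII. Example

Let $y\sim\mathcal N(\mu,v)$, with unknown parameter $x=(v,\mu)$ in the strip

$$1/\kappa\le2v\le\kappa,\qquad\mu\in\mathbb R,$$

where $\kappa>1$. Here $\Sigma=\operatorname{diag}(2v^2,v)$ has condition number at most $\kappa$. On the two edges of the strip it is proportional to $\operatorname{diag}(\kappa,1)$ and $\operatorname{diag}(1,\kappa)$, which are maximizing vertices in (13).

By Lemma 5, every estimator with $\|D\|^2\le\gamma$ on the strip has $\sup_x C/\mathrm{UCRLB}\ge\Gamma_2(\kappa,\gamma)$. Conversely, for $N\ge2$, multiply the unbiased sample variance and the sample mean by $c$. This estimator has $\|D\|^2=\gamma$ and

$$C=c^2\Big(\frac{2v^2}{N-1}+\frac vN\Big)\le\frac{c^2\operatorname{Tr}\Sigma}{N-1}.$$

Taking the infimum over estimators that meet the pointwise constraint, we obtain

$$\Gamma_2(\kappa,\gamma)\le\inf_{\hat x}\sup_x\frac{C(x)}{\mathrm{UCRLB}(x)}\le\frac N{N-1}\,\Gamma_2(\kappa,\gamma).$$

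The normal family thus attains the worst-case ratio of Corollary 1 as $N\to\infty$. For $\kappa=100$ and $\gamma=1$, we have $\Gamma_2\approx13.07$. At every sample size, every feasible estimator has variance more than thirteen times the UCRLB somewhere in the strip.

## VIII. Conclusion

We determined the largest possible asymptotic improvement of the Frobenius norm UCRLB over a bounded region, among regular models with given Fisher eigenvalues. It is obtained by replacing the harmonic mean in (1) with the arithmetic mean. The one exception is the mean-square constraint with two parameters, where the geometric mean gives the answer. Under the pointwise constraint, no guarantee based on the eigenvalues alone can improve on scalar shrinkage.

We have not determined the sharp worst case for weighted norms. Another open question is the planar problem with an $L^q$ constraint on the bias gradient, $2<q<\infty$, whose answer lies between $B_{\mathsf G}$ and $B_{\mathsf A}$.

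## Appendix A: Proofs of Lemmas 1 and 2

*Proof of Lemma 1:* Let $J$ be the given field. Enclose $\overline\Omega$ in the interior of a cube, and modify $J$ away from $\overline\Omega$ so that it equals $I$ near the faces. Identifying opposite faces gives a smooth Riemannian torus.

Nash's theorem [16] states that every smooth compact Riemannian manifold has a smooth isometric embedding in a Euclidean space. Such an embedding $f$ satisfies $\partial f^T\partial f=J$ near $\overline\Omega$. The model $y=f(x)+n$ then has information $J$ and Gaussian score $\psi_N=N\,\partial f^T(\bar y-f(x))$. Conditions 1–3 of regularity follow.

The nearest-point projection onto the embedded torus is smooth in a tubular neighborhood. Composing it with the coordinates and applying a cutoff gives a smooth, compactly supported map $\varphi$ with

$$\varphi(f(x))=x,\qquad\partial\varphi(f(x))=\Sigma\,\partial f^T\qquad(x\in\Omega).$$

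Let $\tilde x_N=\varphi(\bar y)$. By Taylor's theorem, $\|\tilde x_N-x-\Sigma\psi_N/N\|$ is at most a constant times $\|\bar y-f(x)\|^2$. The left side of (7) is therefore $O(1/N)$. □

*Proof of Lemma 2:* Multiply $u$ by a smooth cutoff equal to one near $\overline\Omega$, so that $u$ and its first two derivatives are bounded. Put $\hat x=u(\tilde x_N)$ and $z_N=N^{-1/2}\Sigma\psi_N$. The vector $z_N$ has mean zero, covariance $\Sigma$, and a fourth moment bounded uniformly in $N$ and $x$. Write

$$\sqrt N(\hat x-u(x))=\partial u(x)\,z_N+\xi_N.$$

Comparing $\hat x$ with $u(x+z_N/\sqrt N)$ bounds $\|\xi_N\|$ by a constant times

$$\|\sqrt N(\tilde x_N-x)-z_N\|+\|z_N\|^2/\sqrt N.$$

Hence $E\|\xi_N\|^2\to0$ uniformly, which proves the claim about the variance. Since the score has mean zero,

$$F=E\big[(\hat x-u(x))\psi_N^T\big]=\partial u+E\big[\xi_N\psi_N^T/\sqrt N\big].$$

The last term tends to zero uniformly by the Cauchy–Schwarz inequality. □

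## Appendix B: Proof of Lemma 4

Mollifying $L$ preserves its zero mean and the identity $Lv=0$. For $\omega\ge1$, the resulting change in $L(\omega v^Tx)$ has $L^2(U)$ norm at most a constant, independent of $\omega$, times the $L^2$ change over one period. We may therefore assume that $L$ is smooth.

Write a row of $L$ as $b'(t)^T$, where $b$ is periodic and $v^Tb'=0$. For $\chi\in C_c^\infty(U)$, define

$$\Psi(x)=\omega^{-1}\chi(x)\big[b(\omega v^Tx)v^T-v\,b(\omega v^Tx)^T\big],\qquad\tau_j=\sum_k\frac{\partial\Psi_{jk}}{\partial x_k}.$$

The field $\tau$ has compact support, and it is divergence free because $\Psi$ is skew-symmetric. For fixed $\chi$,

$$\tau=\chi\,b'(\omega v^Tx)+O(1/\omega)$$

uniformly. Treating each row in this way gives a test field $\chi L(\omega v^Tx)+O(1/\omega)$. Finally, choose $\chi$ arbitrarily close to one in $L^2(U)$. □

## Appendix C: Proof of Theorem 4

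*(a)* We first claim that for each iterated bracket $Y$ and each $\phi\in C_c^\infty(\Omega)$, there are $\phi_j\in C_c^\infty(\Omega)$ with

$$\int\phi\,Yh=\sum_{j=1}^k\int\phi_j\,X_jh\qquad\text{for all }h\in C^1(\Omega).\tag{19}$$

For smooth $h$, this follows by induction on the length of the bracket from

$$\int\phi\,[Y,Y']h=\int\operatorname{div}(\phi Y')\,Yh-\int\operatorname{div}(\phi Y)\,Y'h.$$

Mollification extends (19) to $C^1$ functions.

Among the fields and their brackets, choose $Y_1,\dots,Y_r$ that are independent near $x_0$. The orthogonal projection onto their span has the form $\Pi'=\sum_lY_lW_l^T$ with smooth $W_l$. For an estimator with mean $u$ that meets the pointwise constraint,

$$\sum_{l,i}[W_l]_i\,Y_lu_i=\operatorname{Tr}(F\Pi')=r+\operatorname{Tr}(D\Pi')\ge r-\sqrt{r\gamma}.$$

Integrate against a fixed smooth probability density supported near $x_0$, and apply (19) and the Cauchy–Schwarz inequality. For some $\beta>0$ depending only on the fields and $\Omega$,

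$$\beta(\sqrt r-\sqrt\gamma)^2\le\Big\langle\sum_{i,j}(X_ju_i)^2\Big\rangle=\langle\|F\Pi\|^2\rangle.$$

Since $\Sigma\succeq\kappa\Pi$, (2) gives $NC\ge\kappa\|F\Pi\|^2$. This proves (a).

*(b)* Near $x_0$, the span of the fields and their brackets has constant rank and is closed under brackets. By the Frobenius integrability theorem, it is locally the kernel of $\partial h$ for a smooth submersion $h$ into $\mathbb R^{m-r}$.

Put $u=(\partial h(x_0))^\dagger h$, where $\dagger$ denotes the pseudoinverse. Then $\partial u\,\Pi=0$ near $x_0$, and $\partial u(x_0)=I-\Pi'(x_0)$. In particular, $\|\partial u(x_0)-I\|^2=r$ and $\|\partial u(x_0)\|^2=m-r$. On a small ball $\Omega$ about $x_0$ we therefore have, for every $\kappa$,

$$\sup_\Omega\|\partial u-I\|^2<\gamma,\qquad\operatorname{Tr}(\partial u\,\Sigma\,\partial u^T)=\|\partial u\|^2\le m.$$

Extend $u$ smoothly to $\mathbb R^m$ and apply Lemma 2. □
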